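\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\ip}[1]{\lfloor #1\rfloor}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\oc}{\operatorname{oc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Reach}{\operatorname{Reach}}

\begin{document}

\title{Pushdown Timed Automata with Integrators:\\
a Bilinear Reachability Characterization\\
and Safety Verification with One Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An integrator is a real variable that changes at an integer rate chosen by
the control and is never tested. We study pushdown timed automata with dense
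clocks, a timed stack and $d$ integrators. Clock constraints may be strict.
We describe, exactly and effectively, the relation between the initial and
final values of the control clocks, the letter counts of the initial and
final stack words, the edge counts and the integrator values of a run. The
description uses Presburger constraints, linear constraints on bounded reals,
and $d$ bilinear equations in each disjunct. For $d=0$ this is the known
linear characterization. Already for $d=1$ a linear one need not exist. It
follows that linear safety properties over all these quantities are decidable
when they involve one integrator. For whole stack words we obtain a
description that is exact up to topological closure in the integrator values;
its case $d=0$ is Dang's theorem. The main tool is a flattening lemma that
preserves accumulated values exactly.
\end{abstract}

\section{Introduction}

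Timed automata \cite{AD94} add dense clocks to a finite control, and pushdown
timed automata (PTAs) add a stack as well. Many safety requirements compare
the end of a run with its beginning. Checking them calls for a description of
the \emph{binary reachability}, the set of pairs of configurations joined by
a run. For timed automata, Comon and Jurski \cite{CJ99} gave one in the
additive theory of reals and integers; see \cite{FQSW20} for a short proof.
The main theorem of Dang \cite{D03} treats PTAs. It uses linear constraints
on the fractional parts of the clocks, together with a pushdown automaton
with reversal-bounded counters (NPCA) that reads the integral parts and the
stack words. Linear safety properties over clock values and stack letter
counts are therefore decidable. Clemente and Lasota \cite{CL21} went further.
They allow clocks on the stack, as in \cite{AAS12}, with integral, modular
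and fractional constraints. They define in the additive theory the relation
between initial clock values, edge counts and final clock values.

These results observe time through clocks, and a clock measures one
uninterrupted interval. It cannot measure the processor time of a task that
is preempted many times, or the net energy used by a recursive program. Such
quantities are \emph{integrators}, also called observers or costs. Let $z$ be
the time that a run spends in interrupt handlers. We would like to verify,
for instance:
\begin{quote}
on every run from a configuration $\alpha$ to a configuration $\beta$, either
$z=\beta_{x_2}$ or
$3z<\beta_{x_1}-\alpha_{x_2}+2\#_a(\beta_w)-\#_b(\alpha_w)$.
\end{quote}
Here $\beta_{x_1}$ is the value of clock $x_1$ in $\beta$, and
$\#_a(\beta_w)$ is the number of letters $a$ on its stack.

We extend the characterization to the model of \cite{CL21} with any number
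$d$ of integrators, whose rates may have either sign. When stack words are
observed through letter counts and regular constraints, the binary
reachability is exactly a finite union of relations of the form
\[
\exists\lambda\,\exists a_1,\dots,a_m\ \Bigl(\text{linear constraint}\ \wedge\
\text{Presburger constraint}\ \wedge\ z=\sum_j\lambda_ja_j\Bigr)
\]
(Theorem \ref{main}). The linear constraint is on the fractional parts of the
control clocks and the bounded reals $\lambda_j$. The Presburger constraint
is on their integral parts, the counts and the integer vectors $a_j$. With
one integrator, every property like the one above is decidable (Theorem
\ref{verify}). Whole stack words can be kept at the price of a topological
closure in $z$ (Theorem \ref{words}). The cases $d=0$ of Theorems \ref{main}
and \ref{words} give the definability theorems of \cite{CL21} and \cite{D03}.
We also determine exactly which sets of integrator vectors are reachability
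sets (Theorem \ref{converse}).

Two natural approaches do not give these results. One is to look for a linear
formula again. This fails because a loop can add the same fractional duration
to an integrator any number of times. The other is to write a run as a convex
combination of runs with integer delays. Fr\"anzle, Shirmohammadi,
Swaminathan and Worrell \cite{FSSW18} do this for timed automata without a
stack, started at zero, whose constraints are all \emph{non-strict}. They
show that the reachable integrator vectors form a semilinear family of closed
simplices, and \cite{SSW24} extends this to negative rates. With strict
constraints the method also admits boundary points that no run reaches. The
difficulty is present with one integrator. Along a fixed sequence of regions,
its possible values form an open interval or a single point. To tell these
cases apart one must check that unboundedly many signed sums all vanish, much
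as one checks the zero tests of a counter machine.

We avoid this check by changing the run. First we translate the automaton
into a grammar whose nonterminals carry orderings of fractional parts. The
outputs of one derivation tree fill the relative interior of a polytope.
Given a reachable point, we choose a tree that produces it and whose polytope
has the largest possible dimension. If the tree has many loops, we can shorten
some and lengthen others so that the old and new sets of outputs meet. The
maximality of the dimension then ensures that our point is still produced.
Repeating the exchange leaves a tree of bounded size with iterated loops. The
polytopes of such trees can be written down exactly.

Several ingredients come from earlier work. Orderings of initial and current
fractional parts are the patterns of \cite{D03}, and a grammar over such
orderings appears in \cite{CL21}. Rounding a run to integer runs is
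digitization \cite{HMP92}. Following several integer runs at once, with
Carath\'eodory's theorem, is from \cite{FSSW18}. Flattening was used for
timed automata in \cite{CJ99}, with a different proof. Our pigeonhole
argument on subset sums is modeled on that of Eisenbrand and Shmonin
\cite{ES06}. There are also many decision procedures for particular questions
about integrators. They cover one duration compared with constants
\cite{ACH93}, a single test on integrators \cite{KPSY93}, closed timed graphs
with one integrator \cite{BER94}, invariance in several classes of systems
with a stack and counters \cite{BER95}, and optimal costs \cite{BBBR07,AAS14}.
To our knowledge, an exact description of the reachability relation with
integrators and strict constraints is new even without a stack.

Section \ref{prel} introduces the formalism. Section \ref{patterns} defines
pattern grammars, and Section \ref{flat} flattens them. Section \ref{model}
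defines the automata, and Section \ref{grammar} translates them into
grammars. The theorems are in Section \ref{results}, and Section \ref{concl}
discusses their limits.

\section{Preliminaries}\label{prel}

We write $\ip x$ and $\fr x=x-\ip x$ for the integral and fractional parts of
a real, and apply both to tuples coordinatewise. Let $\I=[0,1)$. Presburger
sets are effectively the finite unions of \emph{linear sets}
$\{b+Pu:u\in\N^s\}$, with $b$ an integer vector and $P$ an integer matrix
\cite{GS66}. The letter count vectors of a regular language form an
effectively Presburger set \cite{P66}. As in \cite{D03}, a \emph{mixed linear
relation} is a Boolean combination of linear equations and inequalities with
integer coefficients over real and integer variables, and of congruences over
integer variables.

A \emph{cell} is a nonempty bounded subset of $\R^n$ defined by finitely many
linear equations and strict linear inequalities with rational coefficients.
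Weakening the inequalities gives its closure, a polytope with computable
rational vertices. The cell is the relative interior of this polytope. For a
nonempty set $V=\{a_1,\dots,a_m\}$, listed with or without repetitions, put
\[
\oc V=\Bigl\{\sum_j\lambda_ja_j:\ \lambda_1,\dots,\lambda_m>0,\
\sum_j\lambda_j=1\Bigr\}.
\]
We use three standard facts \cite[Section 6]{R70}.
\begin{description}
\item[(C1)] $\oc V$ is the relative interior of the convex hull $\conv V$.
\item[(C2)] $f(\oc V)=\oc f(V)$ for every affine map $f$.
\item[(C3)] If $z\in\oc V$, $z'\in\conv V$ and $0<\delta\le1$, then
$\delta z+(1-\delta)z'\in\oc V$.
\end{description}

A relation on $x\in\R^p$, $y\in\Z^q$ and $z\in\R^d$ is \emph{$d$-bilinear} if
it is a finite union of relations
\begin{equation}\label{form}
\begin{split}
&\exists\lambda\in\R^m\ \exists a_1,\dots,a_m\in\Z^d\\
&\qquad\Bigl((\fr x,\lambda)\in P\ \wedge\ H(\ip x,y,a_1,\dots,a_m)\ \wedge\
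z=\sum_j\lambda_ja_j\Bigr),
\end{split}
\end{equation}
where $P$ is a cell and $H$ is a Presburger formula. A $0$-bilinear relation
is definable in the additive theory of reals and integers.

\begin{lemma}\label{one}
Let $A(x,y,z)$ be $1$-bilinear and let $l(x,y,z)$ be a mixed linear relation.
Then $\{(\ip x,y,\ip z):(x,y,z)\in A\cap l\}$ is effectively Presburger. In
particular, emptiness of $A\cap l$ is decidable.
\end{lemma}
\begin{proof}
We may assume that $A$ has the form (\ref{form}). Put
$\mu=(\fr x,\fr z,\lambda)$ and $n=(\ip x,y,\ip z,a_1,\dots,a_m)$. Each term
of $l$ is an integer-valued term in $n$ plus a bounded term in $\mu$.
Distinguish cases according to which integer the bounded term equals, or
between which consecutive integers it lies. Distinguish also which fractional
parts are zero. In each of the finitely many consistent cases, the condition
on $(\mu,n)$ becomes
\[
\mu\in P'\ \wedge\ H'(n)\ \wedge\ F(\mu,n)=0,\qquad
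F(\mu,n)=\sum_j\lambda_ja_j-\ip z-\fr z,
\]
with $P'$ a cell and $H'$ Presburger. Let $\mu_1,\dots,\mu_s$ be the vertices
of the closure of $P'$. For fixed $n$ the function $F$ is affine in $\mu$. By
(C1) and (C2) it maps $P'$ onto $\oc\{F(\mu_1,n),\dots,F(\mu_s,n)\}$. This
set contains $0$ iff all the $F(\mu_i,n)$ vanish, or one is positive and
another is negative. Each $F(\mu_i,n)$ is a rational affine function of $n$,
so this is a Presburger condition. It remains to quantify the $a_j$
existentially. \qed
\end{proof}

\section{Patterns and Pattern Grammars}\label{patterns}

A \emph{warp} is an increasing bijection of $\I$; it fixes $0$. Warps act on
tuples coordinatewise. A \emph{pattern} of length $n$ is an orbit of this
action on $\I^n$. Equivalently, it consists of all tuples $\theta$ for which
$0,\theta_1,\dots,\theta_n$ are ordered in a given way, ties included. There
are finitely many patterns of each length, and each is a cell.

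A \emph{pattern grammar} $G$ of width $K$ and dimension $D$ has finitely many
nonterminals, some of which are start nonterminals, and finitely many
productions. Each nonterminal $X$ has a pattern $\eta_X\subseteq\I^K$. Each
production $p:X_0\to X_1\cdots X_j$, where $0\le j\le2$, has
\begin{itemize}
\item a pattern $\eta_p\subseteq\eta_{X_0}\times\dots\times\eta_{X_j}$, and
\item an affine map $f_p:\R^{(j+1)K}\to\R^D$ with integer coefficients.
\end{itemize}
Different productions may involve the same nonterminals. A \emph{tree} is a
finite derivation tree, with a production at each node. Unless we say
otherwise, its root has a start nonterminal.

A \emph{labeling} of a tree $T$ gives each node $u$ a tuple
$\theta(u)\in\I^K$, such that
\[
(\theta(u),\theta(u_1),\dots,\theta(u_j))\in\eta_p
\]
whenever $u$ has production $p$ and children $u_1,\dots,u_j$. Its
\emph{output} is the sum of $f_p(\theta(u),\theta(u_1),\dots,\theta(u_j))$
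over all nodes. Let $R(T)$ be the set of outputs of labelings of $T$, and let
$\Out(G)=\bigcup_TR(T)$. A \emph{corner} of $T$ and its output are defined in
the same way, but with tuples in $\{0,1\}^K$ and with the closure of $\eta_p$
in place of $\eta_p$. Let $V(T)\subseteq\Z^D$ be the finite set of outputs of
corners.

\begin{lemma}\label{corners}
For every tree $T$, the set $V(T)$ is nonempty and $R(T)=\oc V(T)$.
\end{lemma}
\begin{proof}
The projection of the orbit $\eta_p$ on its first $K$ coordinates is the
whole orbit $\eta_{X_0}$. So a labeling can be built from the root down. The
labelings therefore form a cell. Its closure is defined by equations and weak
inequalities, each comparing a coordinate with another coordinate, with $0$
or with $1$. The $0/1$ points of the closure are the corners. Take a point
$\theta$ of the closure and $0<t<1$. Rounding the coordinates above $t$ to
$1$ and the others to $0$ preserves these comparisons, and so gives a corner.
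The integral of this corner over $t$ is $\theta$. Hence the closure is the
convex hull of the corners. Now apply (C1) and (C2). \qed
\end{proof}

\begin{example}
Let $K=D=1$ and $\eta_X=(0,1)$. Take a production $X\to\varepsilon$ with
output $0$, and two productions $a,b:X\to X$ with pattern
$0<\theta<\theta'<1$ and outputs $\theta$ and $-\theta$. A tree is a word over
$\{a,b\}$. Its corner outputs are the values of $\#_a-\#_b$ on its suffixes.
Thus $R(aabb)=(-2,0)$ and $R(abba)=(-1,1)$. The two trees use the same
productions, and both have a corner with output $0$. Only the second has a
labeling with output $0$. So loops cannot be moved freely, as they are in the
proof of Parikh's theorem. \qed
\end{example}

\section{Flattening a Pattern Grammar}\label{flat}

Call a subset of $\R^D$ \emph{polytopal} if it equals
\begin{equation}\label{poly}
\bigcup_{(a_1,\dots,a_m)\in\Fam}\oc\{a_1,\dots,a_m\}
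\end{equation}
for some $m\ge1$ and some Presburger set $\Fam\subseteq(\Z^D)^m$. In this
section we fix a pattern grammar $G$ and prove that $\Out(G)$ is effectively
polytopal.

\subsection{Windows and Schemes}

Let $u'$ be a proper descendant of a node $u$. The \emph{context} with
\emph{top} $u$ and \emph{hole} $u'$ consists of the nodes of the subtree at
$u$ that are not in the subtree at $u'$. A labeling or a corner of a context
also gives a tuple to the hole. Its \emph{ends} are the tuples at the top and
at the hole, and its output is the sum over the nodes of the context. Let
$\rho(A)\subseteq\I^K\times\I^K$ be the set of ends of the labelings of a
context $A$. It is invariant under warps, so it is a union of patterns. If
$AB$ is obtained by putting $B$ in the hole of $A$, then $\rho(AB)$ is the
relational composition $\rho(A)\circ\rho(B)$.

Put $g=(D+1)^2$. A \emph{colored tree} is a tree together with a list of $g$
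of its corners. The \emph{sort} of a node consists of its nonterminal and the
$g$ tuples that these corners give it. The \emph{signature}
$\sig(T)\in\Z^{Dg}$ lists the outputs of the $g$ corners. Contexts have
signatures in the same way. If the top and the hole of a context $B$ have the
same sort, then deleting or duplicating $B$ gives another colored tree, whose
signature differs by $-\sig(B)$ or $\sig(B)$. The colors put no restriction
on labelings.

Assign to each pair of nodes on a downward path their two sorts and the
relation $\rho$ of the context between them. There are finitely many such
triples. By Ramsey's theorem we can compute $\ell$ such that every downward
path with $\ell$ nodes has four nodes whose six pairs get the same triple.
These four nodes have the same sort. They delimit three consecutive contexts
$A,B,C$ with
\[
\rho(A)=\rho(B)=\rho(C)=\rho,\qquad \rho\circ\rho=\rho .
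\]
Put $W=\ell2^\ell$. A \emph{window} is a context $ABC$ with at most $W$ nodes
whose three factors have these properties: four boundary nodes of one sort,
and one common idempotent relation.

A \emph{scheme} is a colored tree $S$ with a list of windows $A_iB_iC_i$,
$1\le i\le e$, no two of which share a node. For $n\in\N^e$, the colored tree
$S(n)$ is obtained by replacing each $B_i$ with $B_i^{n_i}$.

\begin{lemma}\label{size}
Let $S$ be a scheme with $e$ listed windows. If no window of $S$ is disjoint
from all of them, then $S$ has at most $2(e+1)W^2$ nodes.
\end{lemma}
\begin{proof}
Let $Y$ consist of the root and the nodes of the listed windows, so that
$|Y|\le(e+1)W$. No window avoids $Y$. The \emph{trunk} consists of the nodes
of $Y$ and their ancestors.

A subtree outside the trunk has no downward path with $\ell$ nodes. Otherwise
it would contain a subtree whose longest downward path has exactly $\ell$
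nodes. That subtree has fewer than $2^\ell$ nodes, so it would contain a
window. It follows that a trunk node, together with the subtrees at its
children outside the trunk, accounts for fewer than $2^\ell$ nodes.

Call a trunk node \emph{special} if it is in $Y$ or has two children in the
trunk. All leaves of the trunk are in $Y$, so there are at most $2|Y|$
special nodes. The other trunk nodes form chains, each directly above a
special node. If a chain had $\ell$ consecutive nodes, four of them would
delimit a window with fewer than $\ell2^\ell$ nodes that avoids $Y$. So the
trunk has at most $2|Y|\ell$ nodes, and $S$ has at most $2|Y|W$. \qed
\end{proof}

\subsection{Exchanging Loops}

The next lemma trades some loops against others. It is essential that one
exchange works for all multiplicities, so that it can be repeated.

\begin{lemma}\label{exchange}
One can compute a number $M$ with the following property. For every scheme
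$S$ with $e\ge M$ listed windows there is $\epsilon\in\{-1,0,1\}^e$, with at
least one entry $-1$, such that for all $n\in\N^e$ with positive entries,
\[
\sig(S(n+\epsilon))=\sig(S(n))\quad\text{and}\quad
R(S(n+\epsilon))\cap R(S(n))\ne\emptyset .
\]
\end{lemma}
\begin{proof}
Let $F\ge1$ be an integer that bounds the absolute values of all coordinates
of all the maps $f_p$ on the unit cube. Choose $M$ such that, with
$q=2KWM+1$,
\[
2^M>(4qWFM+1)^{D(g+1)}.
\]
This is possible because the right side is a polynomial in $M$.

Fix a labeling of $S$. Let $\alpha_i,\beta_i,\gamma_i$ be its tuples at the
top of $A_i$, the top of $B_i$ and the hole of $C_i$. Let $\rho_i$ be the
idempotent relation of window $i$. It contains $(\alpha_i,\beta_i)$ and
$(\beta_i,\gamma_i)$, and it is the relation of every nonempty product of
$A_i,B_i,C_i$. So we can choose a labeling of $A_i$ and a labeling of
$A_iB_i$, \emph{both} with ends $(\alpha_i,\beta_i)$.

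For $i\le M$ these labelings involve at most $2KWM=q-1$ reals in all. Some
warp moves all of these reals to multiples of $1/q$. Apply this warp to every
labeling chosen so far, including that of $S$, and keep the same names. Let
$\Delta_i$ be the output of the labeling of $A_iB_i$ minus the output of the
labeling of $A_i$. For $i\le M$ the vector
\[
(q\Delta_i,\ \sig(B_i))
\]
lies in $\Z^{D(g+1)}$, and its entries have absolute value at most $2qWF$. By
the choice of $M$, two different subsets of $\{1,\dots,M\}$ give the same sum
of these vectors. Subtracting their indicator vectors gives a nonzero
$\epsilon\in\{-1,0,1\}^e$ with
\[
\sum_i\epsilon_i\Delta_i=0,\qquad \sum_i\epsilon_i\sig(B_i)=0 .
\]
After a change of sign, if needed, some entry of $\epsilon$ is $-1$. The
second equation gives the claim about signatures.

Now let $n$ have positive entries, and put $C_i'=B_i^{n_i-1}C_i$. Choose
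labelings of $C_i'$ and of $B_iC_i'$, both with ends $(\beta_i,\gamma_i)$. We
label $S(n)$ and $S(n+\epsilon)$ as follows. Outside the windows, use the
labeling of $S$. In window $i$, glue two of the chosen labelings at
$\beta_i$, according to this table:
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\epsilon_i & S(n) & S(n+\epsilon)\\ \hline
-1 & (A_iB_i)(C_i') & (A_i)(C_i')\\
0 & (A_i)(B_iC_i') & (A_i)(B_iC_i')\\
1 & (A_i)(B_iC_i') & (A_iB_i)(B_iC_i')
\end{array}
\]
Every window keeps its ends $(\alpha_i,\gamma_i)$, so we obtain labelings of
both trees. Their outputs differ by $\sum_i\epsilon_i\Delta_i=0$. \qed
\end{proof}

The common output found in Lemma \ref{exchange} need not be the one we want
to preserve. The colors and a dimension argument take care of this.

\begin{lemma}[Flattening]\label{flatten}
For every $z\in\Out(G)$ there are a scheme $S$ with at most $2MW^2$ nodes and
a vector $n$ such that $z\in R(S(n))$.
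\end{lemma}
\begin{proof}
Among the trees $T_0$ with $z\in R(T_0)$, choose one for which the affine
hull $\Lambda$ of $R(T_0)$ has the largest dimension. By Lemma \ref{corners},
$R(T_0)$ is open in $\Lambda$. So it contains a simplex that is a
neighborhood of $z$ in $\Lambda$. This simplex has at most $D+1$ vertices. By
Carath\'eodory's theorem, each is a convex combination of at most $D+1$
points of $V(T_0)$. Hence $T_0$ has $g$ corners, not necessarily distinct,
such that the convex hull $Q\subseteq\Lambda$ of their outputs is a
neighborhood of $z$ in $\Lambda$. Color $T_0$ with these corners. Call a
colored tree $T$ \emph{good} if $\sig(T)=\sig(T_0)$ and $R(T)$ meets
$\Lambda$.

\medskip\noindent{\bf Claim.} If $T$ is good, then
$z\in R(T)\subseteq\Lambda$.

\medskip
Indeed, the equality of signatures gives $Q\subseteq\conv V(T)$. Take
$z'\in R(T)\cap\Lambda$. For small $\delta>0$ the point $z''=z+\delta(z-z')$
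is in $Q$. Since $z=(\delta z'+z'')/(1+\delta)$, Lemma \ref{corners} and (C3)
give $z\in R(T)$. The affine hull of $R(T)$ contains $Q$, and hence
$\Lambda$. By the choice of $T_0$, its dimension is at most that of
$\Lambda$. So it equals $\Lambda$, which proves the claim.

\medskip
Choose a scheme $S$ and a vector $n$ with positive entries such that $S(n)$
is good and $S$ has as few nodes as possible. Such a pair exists, since we
may take $T_0$ with the empty list. Listing another disjoint window, with
multiplicity $1$, does not change $S(n)$. So we may assume that no window is
disjoint from the $e$ listed ones.

Suppose that $e\ge M$, and take $\epsilon$ from Lemma \ref{exchange}. By the
claim, $R(S(n))\subseteq\Lambda$. So $R(S(n+\epsilon))$ meets $\Lambda$, and
$S(n+\epsilon)$ is good. Repeat this step, with the same $\epsilon$, as long
as all entries are positive. Since $\epsilon$ has an entry $-1$, we arrive at
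a good tree $S(n')$ where $n'\in\N^e$ has a zero entry. For every $i$ with
$n_i'=0$, delete $B_i$ from $S$ and remove window $i$ from the list. The
resulting scheme is smaller, and it generates the good tree $S(n')$ with
positive multiplicities. This contradicts the choice of $S$.

So $e<M$. Lemma \ref{size} bounds the size of $S$, and the claim gives
$z\in R(S(n))$. \qed
\end{proof}

\subsection{The Output Set}

It remains to list the vertices of $\conv V(S(n))$, uniformly in $n$. The
following lemma is in the spirit of the sensitivity theorems of integer
programming \cite{CGST86}.

\begin{lemma}\label{vertices}
Let $V\subseteq\Z^e\times\Z^D$ be Presburger, and let $V_n=\{a:(n,a)\in V\}$.
Let $\Ext_n$ be the set of points of $V_n$ that are not the midpoint of two
distinct points of $V_n$. One can compute $m$ such that $|\Ext_n|\le m$ for
all $n$.
\end{lemma}
\begin{proof}
Write $V$ as a finite union of linear sets, and consider one of them,
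$\{(b+Pu,\,b'+P'u):u\in\N^s\}$. For each $J\subseteq\{1,\dots,s\}$, compute
an integer vector $u_J$ that is supported in $J$ and satisfies $Pu_J=0$ and
$P'u_J\ne0$, if there is one. Let $c\ge1$ be an integer bounding the absolute
values of the entries of these vectors. The \emph{profile} of $u\in\N^s$ is
the vector with entries $\min(u_j,c)$.

Suppose that $u$ and $u'$ have the same profile, that $b+Pu=b+Pu'=n$, and
that $P'u\ne P'u'$. Then $u-u'$ is supported in $J=\{j:u_j\ge c\}$, so $u_J$
exists. Both $u+u_J$ and $u-u_J$ are in $\N^s$. They give two distinct points
of $V_n$ with midpoint $b'+P'u$. Therefore each profile yields at most one
point of $\Ext_n$, and the linear set yields at most $(c+1)^s$. Add these
bounds over all the linear sets. \qed
\end{proof}

\begin{lemma}\label{output}
For every pattern grammar $G$, the set $\Out(G)$ is effectively polytopal.
\end{lemma}
\begin{proof}
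The schemes with at most $2MW^2$ nodes are finite in number and can be
listed. Each $S(n)$ is a tree of $G$. So, by Lemma \ref{flatten}, $\Out(G)$
is the union of the sets $R(S(n))$ over these schemes and all $n$.

Fix $S$. For each $i$, form the finite multigraph on $\{0,1\}^K$ whose edges
are the corners of $B_i$, each leading from its top tuple to its hole tuple.
A corner of $S(n)$ consists of one of finitely many choices on the part of
$S$ outside the $B_i$ and, for each $i$, a walk of length $n_i$ in this
multigraph with matching endpoints. Its output is a constant plus a linear
function of the edge counts of the walks. By Parikh's theorem,
$V=\{(n,a):n\in\N^e,\ a\in V(S(n))\}$ is effectively Presburger.

The set $\Ext_n$ of Lemma \ref{vertices} contains every vertex of
$\conv V(S(n))$. So $R(S(n))=\oc\Ext_n$, by Lemma \ref{corners} and (C1).
Take $m\ge1$ large enough for all the schemes. Let $\Fam$ consist of the
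tuples $(a_1,\dots,a_m)$ such that $\{a_1,\dots,a_m\}=\Ext_n$ for some scheme
and some $n$. This condition is first-order in the sets $V$, so $\Fam$ is
Presburger. With this $\Fam$, the set (\ref{poly}) is $\Out(G)$. \qed
\end{proof}

\section{Pushdown Timed Automata with Integrators}\label{model}

A \emph{clock constraint} is a Boolean combination of atoms
\[
\ip x-\ip{x'}\le c,\qquad \ip x-\ip{x'}\equiv c\pmod{c'},\qquad
\fr x\le\fr{x'},
\]
where $c,c'$ are integers, $c'>0$, and each of $x,x'$ is a clock or the
constant $0$. The classical comparisons of $x$ or $x-x'$ with an integer,
strict or not, can be written in this way.

A \emph{pushdown timed automaton with $d$ integrators} ($d$-IPTA) $\A$ has a
finite set of states, a stack alphabet $\Gamma$, control clocks
$x_1,\dots,x_k$, a number $h$ of stack clocks, and a finite set $E$ of edges
$(s,\mathit{op},s')$. A \emph{configuration} consists of a state, a valuation
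$v\in\R_{\ge0}^k$ and a stack of entries $(a,u)\in\Gamma\times\R_{\ge0}^h$.
Its \emph{stack word} lists the letters from the top down. The operations are
as follows.
\begin{itemize}
\item $\mathsf{delay}(r)$, with $r\in\Z^d$, chooses $\delta\ge0$ and adds it
to every control clock and every clock on the stack. It \emph{accumulates}
the vector $\delta r$.
\item $\mathsf{test}(c)$ requires the control clocks to satisfy the
constraint $c$.
\item $\mathsf{reset}(J)$ sets $x_i$ to $0$ for all $i\in J$.
\item $\mathsf{push}(a,c)$ pushes any entry $(a,u)$ such that $(v,u)$
satisfies $c$.
\item $\mathsf{pop}(a,c)$ removes the top entry, which must be some $(a,u)$
such that $(v,u)$ satisfies $c$.
\end{itemize}
The \emph{integrator vector} $z\in\R^d$ of a run is the sum of the vectors
that it accumulates.

For $d=0$ this is the model of \cite{CL21}, with input letters omitted. The
PTAs of \cite{D03} are covered by the case $d=h=0$. Replacing the top letter
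by a word is a pop followed by pushes. A state invariant $\mathit{Inv}$ is a
disjunction of conjunctions $c_i$ of classical comparisons. Let $\bar c_i$ be
$c_i$ with its inequalities weakened. Time progress under $\mathit{Inv}$ is
simulated by repeating, for any choices of $i$, the sequence
\[
\mathsf{test}(\mathit{Inv}\wedge\bar c_i);\ \mathsf{delay};\
\mathsf{test}(c_i);\ \mathsf{delay};\
\mathsf{test}(\mathit{Inv}\wedge\bar c_i).
\]
By convexity, $c_i$ holds strictly between the two ends. Conversely, a
progress splits into finitely many intervals in whose interiors no comparison
changes its truth value.

Fix states $s$ and $s'$. The \emph{binary reachability} $\Reach$ of $\A$ is
the set of tuples
\[
(v,v',w,w',\kappa,z)
\]
such that some run leads from a configuration with state $s$, valuation $v$
and stack word $w$ to one with state $s'$, valuation $v'$ and stack word
$w'$, has edge counts $\kappa\in\N^E$, and has integrator vector $z$. The
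clocks on the two stacks are quantified existentially. Write $\#w$ for the
vector of letter counts of $w$. For regular languages
$U,U'\subseteq\Gamma^*$, put
\[
\begin{split}
\Reach[U,U']=\{(v,v',\#w,\#w',\kappa,z):\ &(v,v',w,w',\kappa,z)\in\Reach,\\
&w\in U,\ w'\in U'\}.
\end{split}
\]

\section{The Pattern Grammar of an Automaton}\label{grammar}

It is convenient to translate a variant of the model. A \emph{metered
automaton} $\B$ has the same operations, but each delay is at most $1$. Each
edge $e$ has a vector $b_e\in\Z^D$, and each delay edge has two more vectors
$r_e,r_e'\in\Z^D$. A delay from absolute time $t$ to time $t'$ outputs
\[
b_e+(\ip{t'}-\ip t)\,r_e+(\fr{t'}-\fr t)\,r_e' ,
\]
and any other step outputs $b_e$. An \emph{accepting run} starts at time $0$
in an initial state, with all clocks $0$ and an empty stack. It ends in a
final state with an empty stack. Let $\Out(\B)$ be the set of total outputs
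of accepting runs.

At time $t$, a clock with value $x$ has the \emph{stamp} $t-x$, which does
not change during delays. The constant $0$ has stamp $t$. Let $c_0$ be a
positive common multiple of the moduli in $\B$ that is larger than the
absolute value of every constant in its constraints. For $L\ge c_0$, two
integers are in the same \emph{$L$-class} if they are congruent modulo $c_0$
and are equal, or both above $L$, or both below $-L$. The \emph{$L$-type} of
a tuple $\tau$ of reals consists of the pattern of $\fr\tau$ and the
$L$-classes of all differences $\ip{\tau_i}-\ip{\tau_j}$. There are finitely
many $L$-types of each length, and the type determines the order of the
entries. We write $\tau\approx_L\tilde\tau$ if the two tuples have the same
$L$-type and the same fractional parts. A warp $\psi$ acts on $\R$ by
$t\mapsto\ip t+\psi(\fr t)$, and this action preserves types.

\begin{lemma}\label{types}
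(1) The truth of a constraint of $\B$ at time $t$ depends only on the
$c_0$-type of the tuple formed by $t$ and the stamps of its clocks.

(2) Let all entries of $\alpha$ be at most $t$, and all entries of $\beta$ at
least $t$. If $(\alpha,t)\approx_L(\tilde\alpha,\tilde t)$ and
$(t,\beta)\approx_L(\tilde t,\tilde\beta)$, then
$(\alpha,t,\beta)\approx_L(\tilde\alpha,\tilde t,\tilde\beta)$.

(3) Let $L=2c_0(h+1)$ and $\xi\approx_L\tilde\xi$. For every $\sigma\in\R^h$
there is $\tilde\sigma\in\R^h$ with
$(\xi,\sigma)\approx_{c_0}(\tilde\xi,\tilde\sigma)$.
\end{lemma}
\begin{proof}
(1) Let $\chi$ be $1$ if $\fr t<\fr\tau$, and $0$ otherwise. Then
\begin{equation}\label{carry}
\ip{t-\tau}=\ip t-\ip\tau-\chi,\qquad \fr{t-\tau}=\fr t-\fr\tau+\chi .
\end{equation}
So the pattern decides the fractional atoms. For clocks $x,x'$ with stamps
$\tau,\tau'$, the integer $\ip x-\ip{x'}$ is $\ip{\tau'}-\ip\tau$ plus a
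number in $\{-1,0,1\}$ fixed by the pattern. By the choice of $c_0$, the
class of $\ip{\tau'}-\ip\tau$ then decides the other atoms.

(2) The difference $\ip{\beta_j}-\ip{\alpha_i}$ is the sum of the nonnegative
integers $\ip{\beta_j}-\ip t$ and $\ip t-\ip{\alpha_i}$. The class of such a
sum is determined by the classes of the summands.

(3) Keep the fractional parts of $\sigma$. Sort the distinct integral parts
of $(\xi,\sigma)$. As in (2), it suffices to preserve the $c_0$-class of each
gap between neighbors. Outside the range of $\ip\xi$, copy the gaps. Do the
same inside a gap of $\ip\xi$ of length at most $L$, which has the same
length in $\ip{\tilde\xi}$. A longer gap of $\ip\xi$ is cut by $\ip\sigma$
into at most $h+1$ pieces, one of which exceeds $c_0$. Reduce every piece
that exceeds $c_0$, modulo $c_0$, to a length in $(c_0,2c_0]$. The total is
now at most $L$. The corresponding gap of $\ip{\tilde\xi}$ exceeds $L$ and is
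congruent to this total. Add the difference to a piece that exceeds $c_0$.
\qed
\end{proof}

From now on $L=2c_0(h+1)$. A \emph{snapshot} is a tuple
$\xi=(t,\tau_1,\dots,\tau_k)$ with all $\tau_i\le t$. It lists the time and
the stamps of the control clocks. For snapshots $\xi,\xi'$ and
$J\subseteq\{1,\dots,k\}$, write $\xi\to_J\xi'$ if $t\le t'$,
$\tau_i'=\tau_i$ for $i\notin J$, and $\tau_i'\ge t$ for $i\in J$. This holds
for the ends of any run that resets exactly the clocks in $J$. For
$\xi\to_J\xi'$ and states $s,s'$, let
\[
[s,\xi,J,\xi',s']=(s,\ s',\ J,\ \text{the $L$-type of }(\xi,\xi')).
\]

These finitely many objects are the nonterminals of the pattern grammar
$G_\B$, of width $2k+2$. The pattern of a nonterminal is that of
$(\fr\xi,\fr{\xi'})$. The start nonterminals are those with $s$ initial, $s'$
final and $\xi=0$. There are three kinds of productions.
\begin{enumerate}
\item $[s,\xi,J,\xi',s']\to\varepsilon$, if the empty run or a single delay,
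test or reset step leads from $(s,\xi)$ to $(s',\xi')$ and resets exactly
$J$. The output is that of this run. It is an integer affine function of the
fractional parts, because the type fixes $\ip{t'}-\ip t\in\{0,1\}$.
\item $[s,\xi,J\cup J',\xi'',s'']\to[s,\xi,J,\xi',s']\,[s',\xi',J',\xi'',s'']$,
with output $0$.
\item $[s,\xi,J,\xi',s']\to[s_1,\xi,J,\xi',s_2]$, if there are edges
$e=(s,\mathsf{push}(a,c),s_1)$ and $e'=(s_2,\mathsf{pop}(a,c'),s')$, and
stamps $\sigma\in\R^h$, all at most $t$, such that $c$ holds for
$(\xi,\sigma)$ and $c'$ holds for $(\xi',\sigma)$. The output is
$b_e+b_{e'}$.
\end{enumerate}
The real tuples in these rules are the \emph{witnesses} of the production.
The pattern of the production is that of the fractional parts of the
snapshots, in the order in which they are displayed. We identify productions
that have the same nonterminals, pattern and edges, so there are finitely
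many. Once the ordering of all fractional parts is fixed, the existence of
witnesses is a Presburger sentence. Hence $G_\B$ can be computed. A tree
\emph{spells} a sequence of edges: a leaf spells its edge, if it has one,
kind 2 concatenates, and kind 3 encloses the sequence of its child between
$e$ and $e'$.

\begin{lemma}\label{simulation}
$\Out(G_\B)=\Out(\B)$. More precisely, labeled trees and accepting runs give
the same triples consisting of an edge sequence, an output, and the
fractional parts of the last snapshot. For a tree, the last item is the
second half of the root label.
\end{lemma}
\begin{proof}
Call a run \emph{balanced} if it pops exactly the entries that it pushes. A
balanced run is empty, or a single step that does not touch the stack, or a
concatenation of two shorter balanced runs, or a balanced run enclosed by a
push and its pop. Decompose an accepting run in this way, and use its actual
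snapshots and stamps as witnesses. This gives a labeled tree with the same
triple.

For the converse we prove the following statement by induction on trees with
an arbitrary root. Let the root have the nonterminal $X$, with states $s,s'$
and set $J$, and the label $(\phi,\phi')$. Let $\tilde\xi$ be \emph{any}
snapshot with $\fr{\tilde\xi}=\phi$ whose $L$-type is the one that $X$
prescribes for its first snapshot. Then there is a balanced run from
$(s,\tilde\xi)$ to some $(s',\tilde\xi')$ that follows the spelled edges,
resets exactly $J$, has the output of the labeling, and satisfies
$[s,\tilde\xi,J,\tilde\xi',s']=X$ and $\fr{\tilde\xi'}=\phi'$. For a start
nonterminal and $\tilde\xi=0$, this is what we need.

Take witnesses of the root production. A warp preserves types and the
inequality $t'\le t+1$. By Lemma \ref{types}(1), it therefore maps witnesses
to witnesses. So we may assume that the fractional parts of the witnessing
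snapshots are the labels of the root and its children. Then
$\xi\approx_L\tilde\xi$, and we must construct a run with
$(\xi,\xi')\approx_L(\tilde\xi,\tilde\xi')$, where for kind 2 the last
snapshot is called $\xi''$.

\emph{Kind 1.} Take the same step from $\tilde\xi$, with the same delay if it
is a delay. A test succeeds by Lemma \ref{types}(1). The number
$\tilde t-t$ is an integer, so $(t,t')\approx_L(\tilde t,\tilde t')$ and the
output is unchanged. Each stamp of $\xi'$ is a copy of an entry of $\xi$, and
the same copies are made from $\tilde\xi$. Lemma \ref{types}(2) gives the
equivalence.

\emph{Kind 2.} Induction gives a run with
$(\xi,\xi')\approx_L(\tilde\xi,\tilde\xi')$, and then a run from
$\tilde\xi'$ with $(\xi',\xi'')\approx_L(\tilde\xi',\tilde\xi'')$. All
entries of $(\xi,\xi')$ are at most $t'$. The stamps of $\xi''$ and
$\tilde\xi''$ with indices outside $J'$ are copied from $\xi'$ and
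$\tilde\xi'$. The other entries of $\xi''$ are at least $t'$. Lemma
\ref{types}(2), applied at $t'$, gives
$(\xi,\xi'')\approx_L(\tilde\xi,\tilde\xi'')$.

\emph{Kind 3.} Lemma \ref{types}(3) gives $\tilde\sigma$ with
$(\xi,\sigma)\approx_{c_0}(\tilde\xi,\tilde\sigma)$. Its entries are at most
$\tilde t$. By Lemma \ref{types}(1), the edge $e$ can push an entry with
these stamps. Induction gives a balanced run with
$(\xi,\xi')\approx_L(\tilde\xi,\tilde\xi')$. Note that $\approx_L$ implies
$\approx_{c_0}$. As before, Lemma \ref{types}(2), now applied at $t$, gives
$(\sigma,\xi,\xi')\approx_{c_0}(\tilde\sigma,\tilde\xi,\tilde\xi')$. So $e'$
can pop the entry.

In the last two cases the outputs, the edge sequences and the reset sets
combine as the production prescribes. \qed
\end{proof}

\section{A Bilinear Reachability Characterization and Automatic
Verification}\label{results}

We can now prove the main theorem.

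\begin{theorem}\label{main}
For every $d$-IPTA $\A$, states $s,s'$ and regular languages $U,U'$, the
relation $\Reach[U,U']$ is effectively $d$-bilinear. That is, one can compute
a finite disjunction of formulas (\ref{form}), with $x=(v,v')$ and
$y=(\#w,\#w',\kappa)$, that defines it exactly.
\end{theorem}
\begin{proof}
We build a metered automaton $\B$ that works in three stages. The first stage
generates the initial clock values, an idea taken from \cite{FQSW20}.
\begin{enumerate}
\item $\B$ lets time pass and resets each $x_i$ exactly once, at a time
$t_i$. Then, at a time $t_0$, it pushes a stack whose word is in $U$, with
the constraint \emph{true} and without delay.
\item $\B$ simulates a run of $\A$ from $s$ to $s'$. A delay edge of $\A$ is
replaced by an entry edge, a loop of delays of length at most $1$, and an
exit edge.
\item At the time $t_0'$ when the simulation ends, $\B$ pops the whole stack,
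with the constraint \emph{true} and without delay. It checks that the stack
word is in $U'$.
\end{enumerate}
In addition, $\B$ guesses which reset of $x_i$ is the last one, possibly the
one in stage 1, and forbids later resets of $x_i$. Let $t_i'$ be its time.
Stage 1 can produce any valuation and any stack whose word is in $U$. The
simulated run has
\begin{equation}\label{values}
v_i=t_0-t_i,\qquad v_i'=t_0'-t_i'\qquad(1\le i\le k).
\end{equation}

Put $\mathbf t=(t_0,\dots,t_k,t_0',\dots,t_k')$. The control of $\B$ knows
which of these $2k+2$ events have happened. For each event we use two output
coordinates. Their coefficients $(r_e,r_e')$ are $(1,0)$ and $(0,1)$ before
the event, and $(0,0)$ after it. The sums telescope to the integral part and
the fractional part of the time of the event. Further coordinates count
$y=(\#w,\#w',\kappa)$ through the vectors $b_e$. In the last $d$ coordinates,
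$r_e$ and $r_e'$ both equal the rate of the simulated delay in stage 2, and
they are $0$ elsewhere. An accepting run thus outputs
\[
\bigl((\ip{\mathbf t},y),\ \fr{\mathbf t},\ z\bigr)\ \in\
\Z^q\times\I^{2k+2}\times\R^d
\]
for a suitable $q$. The relation $\Reach[U,U']$ is the image of $\Out(\B)$
under (\ref{values}).

By Lemmas \ref{simulation} and \ref{output}, $\Out(\B)$ is effectively the
union of a Presburger family of sets
\[
\oc\{(n_1,\phi_1,a_1),\dots,(n_m,\phi_m,a_m)\}.
\]
Each of these sets is convex and lies in $\Z^q\times\I^{2k+2}\times\R^d$, and
its closure contains the $m$ integer points. Therefore $n_1=\dots=n_m$ and
every $\phi_j$ is in $\{0,1\}^{2k+2}$. Its elements are given by
\[
(\ip{\mathbf t},y)=n_1,\qquad \fr{\mathbf t}=\sum_j\lambda_j\phi_j,\qquad
z=\sum_j\lambda_ja_j ,
\]
with positive $\lambda_j$ of sum $1$.

Distinguish finitely many cases according to $\phi_1,\dots,\phi_m$ and the
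pattern of $\fr{\mathbf t}$. In each consistent case $\lambda$ ranges over a
cell, and the carries (\ref{carry}) in the differences (\ref{values}) are
fixed. So $(\fr v,\fr{v'})$ is a fixed affine function of $\lambda$, whose
graph is the cell $P$. Likewise $(\ip v,\ip{v'},y)$ is a fixed affine
function of $n_1$. Conjoining this with membership in the family, and
quantifying the $n_j$ existentially, gives $H$. \qed
\end{proof}

For $d=0$ and $U=U'=\{\varepsilon\}$, this is the definability theorem of
\cite{CL21}. That paper uses rational time, which makes no difference. The
runs that share an edge sequence, the integral parts of all times and stamps,
and the pattern of their fractional parts form a cell. The tuple $(v,v',z)$
is a rational affine function on this cell, so every rational value is taken
at a rational point.

Theorem \ref{main} and Lemma \ref{one} give a decision procedure.

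\begin{theorem}\label{verify}
Given a $1$-IPTA, states $s,s'$, regular languages $U,U'$ and a mixed linear
relation $l(v,v',\#w,\#w',\kappa,z)$, it is decidable whether
$l\cap\Reach[U,U']$ is empty.
\end{theorem}

Mixed linear relations are closed under negation, so we can also decide
whether all runs satisfy $l$. This covers the property in the introduction.
The integrator may occur in any number of atoms, including equations, and its
rates may have both signs. The theorem also applies to a $d$-IPTA if $l$
mentions $z$ only through one integer linear form, since that form is itself
an integrator.

The next theorem keeps the stack words in full. An \emph{NPCA predicate} is
one accepted by a nondeterministic pushdown automaton with reversal-bounded
counters. Integers are given in unary, and we give the word $w$ in reverse,
followed by $w'$. Such predicates are closed under conjunction with
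Presburger formulas and under existential quantification
\cite[Lemma 2]{D03}.

\begin{theorem}\label{words}
For every $d$-IPTA and states $s,s'$, one can compute a finite disjunction
$\Phi$ of formulas (\ref{form}), with $x=(v,v')$, $y=(w,w',\kappa)$ and NPCA
predicates $H$, that has the following property. For all $v,v',w,w',\kappa$,
the set of $z$ that satisfy $\Phi$ contains
$\{z:(v,v',w,w',\kappa,z)\in\Reach\}$ and is contained in its closure. In
particular, if $d=0$, then $\Phi$ defines $\Reach$.
\end{theorem}
\begin{proof}
Take $\B$ as in the proof of Theorem \ref{main}, with $U=U'=\Gamma^*$. Add
$2k+2$ clocks that are never tested, and reset one of them at each event.
Their last stamps are $\mathbf t$. Let $T$ be a tree of $G_\B$ with root
nonterminal $X$. By Lemma \ref{simulation}, the output coordinates
$\fr{\mathbf t}$ of a labeling are part of its root label. So, on $R(T)$,
they range over exactly one pattern $\eta$, which depends only on $X$. The
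first $q$ coordinates are constant on $R(T)$, and hence on $\conv V(T)$. The
words $w,w'$ are fixed by the edges that $T$ spells.

Let $H_X(w,w',o_1,\dots,o_g)$ say that some colored tree with root
nonterminal $X$ has the words $w,w'$ and the signature $(o_1,\dots,o_g)$.
This is an NPCA predicate. The machine generates a colored tree by a leftmost
derivation, with sorts on its stack. It matches the letters pushed in stage 1
and popped in stage 3 against the input. It adds up the positive and the
negative contributions to the signature in separate nondecreasing counters,
and compares them with the input at the end.

Consider the points $o\in\conv\{o_1,\dots,o_g\}$, where $H_X$ holds, whose
coordinates $\fr{\mathbf t}$ lie in $\eta$. Distinguish which convex
coefficients are zero, and then make the case distinction of Theorem
\ref{main}. Taking the union over the start nonterminals $X$ gives $\Phi$.

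By Lemma \ref{corners} and Carath\'eodory's theorem, the output of every
accepting run is such a point. So $\Reach$ implies $\Phi$. Conversely, let
$o$ be such a point, obtained from a tree $T$. Then $o\in\conv V(T)$. By the
first paragraph, some $o'\in R(T)$ agrees with $o$ outside the last $d$
coordinates. By (C3), the points $\delta o'+(1-\delta)o$ with $0<\delta\le1$
are in $R(T)$. They give the same $v,v',w,w',\kappa$, and they tend to $o$ as
$\delta\to0$. \qed
\end{proof}

For $d=0$, eliminating $\lambda$ leaves a disjunction of linear constraints
on fractional parts, each conjoined with an NPCA predicate. This is the
characterization of \cite[Theorem 1]{D03}, here with a timed stack.

Finally, the description by polytopal sets cannot be narrowed.

\begin{theorem}\label{converse}
For $Z\subseteq\R^d$ the following are effectively equivalent.

(1) $Z$ is polytopal.

(2) $Z$ is the set of integrator vectors of the runs of some $d$-IPTA between
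two given states that start with all clocks $0$, and start and end with an
empty stack.

(3) The same holds for an automaton with no stack operations, all of whose
tests have the form $x=1$ or $x>0$.
\end{theorem}
\begin{proof}
Clearly (3) implies (2). For (2) implies (1), split the delays, put $r_e$ and
$r_e'$ equal to the rate, and apply Lemmas \ref{simulation} and \ref{output}.

Now let $Z$ be given by (\ref{poly}). An automaton can choose among finitely
many branches, so we may assume that $\Fam$ is a linear set with base
$(b_1,\dots,b_m)$. The automaton has clocks $x_1,\dots,x_m$. It works in
rounds of $m$ segments, and resets $x_j$ at the end of segment $j$.

In the first round, segment $j$ has rate $b_j$. At its end, before the reset,
the automaton tests $x_{j-1}>0$, where $x_0$ means $x_m$. For $j=m$ it also
tests $x_m=1$. The segment lengths $\lambda_1,\dots,\lambda_m$ are thus
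arbitrary positive reals with sum $1$. In each later round the automaton
chooses a period $(p_1,\dots,p_m)$ of $\Fam$. Segment $j$ then has rate $p_j$
and ends with the test $x_j=1$, so its length is again $\lambda_j$. The
automaton may stop after any round. It accumulates exactly the vectors
$\sum_j\lambda_ja_j$ with $(a_1,\dots,a_m)\in\Fam$. \qed
\end{proof}

\begin{example}
Apply this construction to $\Fam=\{(n,0):n\ge1\}$, with $d=1$ and $m=2$. A
run ends with $x_1=1-\lambda_1$ and $z=n\lambda_1$. So the final values of
$1-x_1$ on runs with $z=1$ are $\frac12,\frac13,\frac14,\dots$. By quantifier
elimination \cite{W99}, a bounded set of reals definable in the additive
theory of reals and integers is a finite union of points and intervals. Hence
the bilinear equation in Theorem \ref{main} cannot be dropped, even for one
integrator and no stack. \qed
\end{example}

\section{Conclusions, Discussion and Open Questions}\label{concl}

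Integrators take the binary reachability of a pushdown timed automaton out of
linear arithmetic. At the level of letter counts, one bilinear equation per
integrator is enough to describe it exactly, with strict constraints and with
clocks on the stack. A single such equation can be eliminated, and this makes
mixed linear safety properties with one integrator decidable. Section
\ref{flat} uses nothing about stacks, so Lemma \ref{output} applies to any
timed model whose runs can be generated by a pattern grammar.

Theorem \ref{main} holds for all $d$, but Theorem \ref{verify} cannot. For
some fixed large number of integrators, reaching a state under constant upper
and lower bounds on them is already undecidable for timed automata
\cite[Theorem 3]{FSSW18}. We do not know whether Theorem \ref{verify} holds
for two integrators. By the proof of Lemma \ref{one} and by Theorem
\ref{converse}, this is equivalent to deciding whether a polytopal subset of
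the plane contains the origin.

Two further questions remain. First, for $d\ge1$ Theorem \ref{words} is exact
only up to closure, because the exchange of loops preserves letter counts but
may reorder letters. We do not know a comparable exact description for whole
stack words. Second, our construction uses Ramsey's theorem and Presburger
quantifiers, and we claim no complexity bound for it. In particular, for
$d=0$ we do not improve the formula sizes of \cite{CL21}. The complexity of
the problem in Theorem \ref{verify} is left open.

\end{document}
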